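\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{pf}{\par\noindent Proof: }{\hfill$\blacksquare$\par\medskip}

\title{Global Minimization of Nonlinear $\ell_1$- and $\ell_p$-Residuals\\
under Boundedness and Coercivity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $\|A(x)-y\|_{\ell_p}$ for a nonlinear map $A:\R^k\to\R^m$
that is known only to fulfill, at every point, the boundedness and coercivity condition from
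the theory of nonlinear iteratively reweighted least squares, with constants in the ratio
$1+\delta$. We ask how the exponent $p$ influences the largest $\delta$ for which the problem
can be solved with few evaluations of $A$. A breakdown as $p\to1$ seems likely, because uniform
convexity is lost and the residual develops wide spurious local minima. We show that no
breakdown occurs. With absolute constants and for all $1\le p\le k^{1/5}$, the critical value of
$\delta$ has order $1/(p\log^2k)$. Below it, $O(k)$ evaluations of the residual halve the error.
Above it, every randomized method needs $\exp(k^{1/10})$ evaluations. For $p=\infty$, in contrast,
the critical value is polynomially small. For $p=1$ our algorithm also recovers the solution
exactly under impulsive noise of arbitrary size, for any null space constant below one. The main
tool is a dimension-free regularity estimate for distance functions in $\ell_1$ averaged over
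circles, which we prove by following cuts across scales.
\end{abstract}

\section{Introduction}

\subsection{Minimal residuals of nonlinear equations}

Let $A:\R^k\to\R^m$ be a nonlinear map and let $y\in\R^m$ be measured data. We are interested in
the problem
\begin{equation}\label{lp}
\min_{x\in\R^k}f(x),\qquad f(x):=\|A(x)-y\|_{\ell_p}.
\end{equation}
Sigl \cite{Sigl} approaches \eqref{lp} for $1\le p<2$ by iteratively reweighted least squares
(IRLS), with particular attention to $p=1$, the exponent suited to impulsive noise. The structural
hypothesis of that work, which originates in \cite{EFS}, is the \emph{boundedness and coercivity
condition (BCC)}
\begin{equation}\label{bcc0}
\alpha\|x^*-z\|_{\ell_2}\le\|A(x^*)-A(z)\|_{\ell_p}\le\beta\|x^*-z\|_{\ell_2}.
\end{equation}
The algorithms of \cite{EFS,Sigl} either call on global minimizers of nonconvex subproblems or,
after a quadratic convexification, aim at critical points. This leaves open what the BCC achieves
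computationally on its own. If $A$ fulfills it for every possible $x^*$, how close to one must
$\beta/\alpha=1+\delta$ be for \eqref{lp} to be tractable, and \emph{what price is paid for letting
$p$ tend to $1$?}

There is good reason to expect a high price. For $1<p<\infty$ an isometry into $\ell_p$ is affine.
For $p=1$ one may split any coordinate $A_i$ into several coordinates $\phi_j(A_i)$, with
nondecreasing functions $\phi_j$ that sum to the identity, and no distance changes. Thus strongly
nonlinear maps, such as banks of saturating sensors, can have arbitrarily small $\delta$.

Let us recall what is known. Global convergence of IRLS has been established for linear
regression \cite{MGJK,PKV} and for subspace recovery \cite{LLMZ}. Thresholding methods for
nonlinear measurements require control of the linearization error \cite{Blumensath}, and the
inversion of general neural networks in $\ell_p$ is hard \cite{KH}. The results that apply under
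\eqref{bcc0} alone are those on approximately convex functions, since for consistent data
$f/\alpha$ is within a factor $1+\delta$ of $\|x-x^*\|_{\ell_2}$. At constant accuracy they
tolerate $\delta$ of order $1/k$ \cite{BLNR} and $1/\sqrt k$ \cite{RL}, and the latter is
essentially optimal for that class \cite{RL,SV}.

On the geometric side, it has been understood since John \cite{John} that an almost isometry of
Euclidean space can turn, as a logarithmic spiral does, but only slowly from one scale to the next.
Matou\v{s}kov\'a \cite{Matouskova} and Kalton \cite{Kalton} showed that the logarithm of the
dimension enters its distance to linear maps, and spirals produce a squared logarithm in the
extension theorems of \cite{MMMR}. Slow turning rests on uniform convexity and fails in $\ell_1$.
There one decomposes the metric into cuts, which are nearly monotone along near-geodesics. We take
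this idea from Cheeger and Kleiner \cite{CK} and Lee and Raghavendra \cite{LR}; see also
\cite{CKN}.

\subsection{The contribution of this paper}

Let $Q_p(k,\delta)$ be the number of evaluations of $A$ that a randomized algorithm needs in order
to halve a known bound on the distance to the solution of $A(x)=y$; see Definition \ref{defQ}. We
prove that, with absolute constants $c,C>0$ and for all $1\le p<\infty$ and $0<\delta\le1$,
\begin{equation}\label{main}
\tfrac14\exp\Big(ck\,\delta^4e^{-C/\sqrt{p\delta}}\Big)-1\;\le\;Q_p(k,\delta)\;\le\;
Ck\exp\Big(Ck\,e^{-c/\sqrt{p\delta}}\Big).
\end{equation}
The transition therefore takes place at $\delta\asymp1/(p\log^2k)$, and up to a constant factor
nothing is lost at $p=1$. For the $\ell_1$-residual this raises the admissible distortion from the
order $k^{-1/2}$ given by \cite{RL} to the optimal order $1/\log^2k$.

The algorithm evaluates only the scalar function $f$ and needs no smoothness. For arbitrary data
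and $1\le p\le2$ it solves \eqref{lp} up to a constant factor. For $p=1$ it corrects gross errors
under a nonlinear version of the condition that governs linear $\ell_1$-decoding \cite{CT}.

For a fixed exponent $1<p<\infty$, and in particular for $p=2$, the squared logarithm reflects the
classical spiral mechanism. Our contribution lies at the two ends of the scale of exponents, where
that mechanism gives the wrong answer. As $p\to1$ it yields only $\delta\lesssim(p-1)/\log^2k$, and
at $p=1$ the residual really has spurious basins of radius comparable to $\delta$ (Proposition
\ref{trap}). We show that its slopes nevertheless vary slowly across scales once they are
\emph{averaged over a transversal circle} (Theorem \ref{cyl}). As $p\to\infty$, spirals are no
longer the worst case. We construct maps that turn $\sqrt p$ times faster by interpolating Gaussian
variables through Cauchy variables.

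\subsection{Outline of the paper}

Section 2 fixes the setting, gives the example with a wide spurious minimum and states the
algorithm. Section 3 contains the estimate for averaged slopes, from which Section 4 derives
convergence and error decay. Section 5 proves the lower bound, with one computation deferred to the
Appendix.

\section{Nonlinear Residual Minimization by Sampled Convexification}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$-norm. The letter $g$
denotes a standard Gaussian vector in $\R^k$. Positive constants $c,C$ may change from line to
line. They depend at most on the parameter $\gamma$ introduced below, and never on $k,m,p$ or
$\delta$.

\subsection{Problem Setting}

Since $x^*$ is unknown, we require \eqref{bcc0} at every point, and we normalize $\alpha=1$.

\begin{definition}
Let $0<\delta\le1$. The map $A$ fulfills the \emph{uniform BCC} if
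\begin{equation}\label{bcc}
|x-z|\le\|A(x)-A(z)\|_p\le(1+\delta)|x-z|\qquad\text{for all }x,z\in\R^k.
\end{equation}
\end{definition}

In particular $f$ is $2$-Lipschitz.

\begin{definition}\label{defQ}
$Q_p(k,\delta)$ is the least number $Q$ such that, for every $m$, some randomized algorithm has the
following property. For every $A$ with \eqref{bcc} and every $y=A(x^*)$ with $|x^*|\le1$, it
receives $y$, evaluates $A$ at most $Q$ times, and returns with probability at least $1/2$ a point
$x$ with $|x-x^*|\le1/2$.
\end{definition}

For the upper bound we allow noisy data $y=A(x^*)+e$ of two kinds.
\begin{itemize}
\item[(D)] \emph{Dense noise.} Here $1\le p<\infty$, and we set $\gamma=1$ and $\nu=\|e\|_p$.
\item[(I)] \emph{Impulsive noise.} Here $p=1$, and there are $\gamma\in(0,1]$ and an index set $T$,
unknown to the algorithm, such that
\begin{equation}\label{nsp}
\|(A(x)-A(z))_T\|_1\le\tfrac{1-\gamma}2\|A(x)-A(z)\|_1\qquad\text{for all }x,z.
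\end{equation}
We set $\nu=\|e_{T^c}\|_1$. The entries $e_T$ are arbitrary.
\end{itemize}

\begin{remark}
Condition \eqref{nsp} is the null space property with constant $(1-\gamma)/(1+\gamma)<1$, and the
bound $1$ cannot be relaxed. If $T$ carries at least half of $\|A(x^*)-A(z)\|_1$, then the data that
equal $A(z)$ on $T$ and $A(x^*)$ elsewhere give $f(z)\le f(x^*)$.
\end{remark}

\subsection{A Simple Example for $p=1$}

\begin{proposition}\label{trap}
For every $k$ and $0<a\le1/20$ there are a map $A:\R^k\to\ell_1^m$, fulfilling \eqref{bcc0} at
every point with $\beta/\alpha\le1+12a$, and a unit vector $x^*$ such that for $y=A(x^*)$
$$f(x)\ge f(0)+|x|/2\qquad\text{whenever }|x|\le a/2.$$
\end{proposition}

\begin{pf}
A large, suitably scaled Gaussian sample provides linear forms $t_1,\dots,t_n$ with
$|x|\le\frac1n\sum_i|t_i(x)|\le(1+a)|x|$ and $\frac1n\sum_it_i(x)^2\le2|x|^2$ for all $x$. Let
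$\phi$ be the projection of $\R$ onto $[-a,a]$, put
\begin{equation}\label{cutoff}
\vartheta(t)=\min\{1,(2-2|t|)_+\},
\end{equation}
and define
$$A(x)=\tfrac1n\Big(\vartheta(|x|)\phi(t_i),\ (1-\vartheta(|x|))\phi(t_i),\ t_i-\phi(t_i)\Big)_{i=1}^n.$$
Both $\phi(t)$ and $t-\phi(t)$ are nondecreasing. Hence $\|A(x)-A(z)\|_1$ differs from
$\frac1n\sum_i|t_i(x-z)|$ by at most $2a|\vartheta(|x|)-\vartheta(|z|)|\le4a|x-z|$, and we can take
$\alpha=1-4a$, $\beta=1+5a$. For any unit vector $x^*$ the first block of $y$ vanishes. For
$|x|\le1/2$ we obtain, using $(|t|-a)_+\le t^2/(4a)$,
$$f(x)-f(0)\ge\tfrac1n\sum_i\big(|t_i|-2(|t_i|-a)_+\big)\ge|x|-|x|^2/a.$$
\end{pf}

\subsection{Auxiliary Functional and Algorithm}

The convexification in \cite{Sigl} adds a term $\omega|z-x|^2$ and minimizes over $z$. We keep this
term and replace the minimum by an average.

\begin{definition}
Given $\omega,\sigma>0$, put $\lambda=1/(2\omega\sigma^2)$ and
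\begin{equation}\label{G}
\mathcal G(x):=-\frac1\lambda\log\E\,e^{-\lambda f(x+\sigma g)}
=\mathrm{const}-\frac1\lambda\log\int_{\R^k}e^{-\lambda[f(z)+\omega|z-x|^2]}\,dz.
\end{equation}
For independent copies $g_1,\dots,g_N$ of $g$, the \emph{sampled direction} at $x$ is
$$b(x):=\frac1{\lambda\sigma}\,\frac{\sum_ig_i\,e^{-\lambda f(x+\sigma g_i)}}{\sum_ie^{-\lambda f(x+\sigma g_i)}}.$$
\end{definition}

The functional $\mathcal G$ is the local entropy, or viscous Moreau envelope, studied in
\cite{COOSC}, and $b$ is the estimator of $-\nabla\mathcal G$ used by Osher, Heaton and Wu Fung
\cite{OHF}. We fix the constants
$$\theta=\frac\gamma8,\qquad r=\frac{\gamma\theta}{120},\qquad\kappa=\frac{\gamma\theta}{72},\qquad
L=\Big\lceil\frac8{\kappa\gamma\theta}\Big\rceil,$$
and the parameters
\begin{equation}\label{par}
\tau=\max\big\{k^{-1/2},e^{-c_0/\sqrt{p\delta}}\big\},\quad\omega=\frac\gamma{16\tau},\quad
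\sigma=\frac r{\sqrt k},\quad N=\big\lceil C_0k\,e^{16\lambda^2\sigma^2}\big\rceil.
\end{equation}
The constants $c_0,C_0$ and a further constant $h_0$ are chosen in Section 4. Note that
$\lambda\sigma=8\tau\sqrt k/(\gamma r)\ge1$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Residual minimization by sampled convexification}\\[1mm]
\textbf{Input:} $f$, $p$, $\delta$, $\gamma$, a point $x^0$, a radius $R\ge|x^0-x^*|$, integers $J,B\ge1$.\\
For $j=0,\dots,J-1$ set $R_j=2^{-j}R$ and form a list of candidates as follows.
\begin{itemize}
\item If $\tau\le h_0$, perform $B$ independent runs of
$$z^0=x^j/R_j,\qquad z^{i+1}=z^i+\kappa\,b(z^i),\quad i=0,\dots,L-1,$$
where $b$ is computed with fresh samples for the function $z\mapsto f(R_jz)/R_j$. The candidates
are all the points $R_jz^i$.
\item If $\tau>h_0$, the candidates are $x^j$ and a $\theta R_j$-net, of size at most
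$(3/\theta)^k$, of the ball of radius $R_j$ around $x^j$.
\end{itemize}
Let $x^{j+1}$ be a candidate with the smallest value of $f$.\\
\textbf{Output:} $x^J$.
}}
\end{center}

\section{Averaged Slopes of the Residual for $1\le p\le2$}

Throughout this section $1\le p\le2$, the map $A$ fulfills \eqref{bcc}, and $y\in\R^m$ is arbitrary.
Fix $o\in\R^k$, orthonormal vectors $v,v_1,v_2$ and a radius $\rho>0$. With $\T=\R/2\pi\rho\mathbb Z$
we parametrize a cylinder by
$$P(s,t)=o+\rho\cos(s/\rho)v_1+\rho\sin(s/\rho)v_2+tv,\qquad s\in\T,\ t\in\R.$$

\begin{definition}
The \emph{averaged slope} of $f$ at scale $t>0$ is
$$I(t):=\frac1{2\pi\rho}\int_\T\frac{f(P(s,t))-f(P(s,0))}t\,ds.$$
\end{definition}

We shall compare $I(t)$ with a truncated quantity $K(t)$ that changes very little when $t$ is
doubled. The truncation error is then paid only twice, however many scales are crossed.

\subsection{Decomposition into Cuts}

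There is a finite measure $\mu_0$ on $\R^m$ with $\|a\|_p=\int|\langle a,\zeta\rangle|\,d\mu_0(\zeta)$
for all $a$. For $p=1$ it is the counting measure on the standard basis. For $1<p\le2$ it is the
law of a vector of independent symmetric $p$-stable variables with $\E|\zeta_i|=1$. Let $\mu$ be the
product of $\mu_0$ and Lebesgue measure on $\R$. For a pair $(\zeta,l)$ put $\chi(s,t)=1$ if $l$ lies
strictly between $0$ and $\langle A(P(s,t))-y,\zeta\rangle$, and $\chi(s,t)=0$ otherwise. Then
$$f(P(s,t))=\int\chi(s,t)\,d\mu,\qquad
\|A(P(s,t))-A(P(s',t'))\|_p=\int|\chi(s,t)-\chi(s',t')|\,d\mu.$$
We abbreviate $\M\,Y=(2\pi\rho)^{-1}\int Y\,d\mu$.

Banach's indicatrix formula states that $\int\#\{s:h(s)=l\}\,dl=\int|h'|$ for a Lipschitz function
$h$ on $\T$. Hence, for almost every $(\zeta,l)$, the function $\chi(\cdot,0)$ is locally constant
outside a finite set. Let $Z\subset\T$ be its set of \emph{jumps}, that is, of points where the
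one-sided limits differ. The same formula gives
\begin{equation}\label{count}
\M\,\#Z\le\frac1{2\pi\rho}\int_\T\|\partial_sA(P(s,0))\|_p\,ds\le1+\delta.
\end{equation}

Fix $U\ge1$ and put $\eta=\eta(t)=\delta+(Ut/\rho)^2$. In the next three lemmas we assume
$\eta\le1$, so that arcs of length $4Ut$ are shorter than $\T$. From \eqref{bcc} and
$\sin a\ge a-a^3/6$ we obtain, whenever $|s-s'|\le4Ut$,
\begin{equation}\label{flat}
(1-\eta)d\le\int|\chi(s,t_1)-\chi(s',t_2)|\,d\mu\le(1+\eta)d,\qquad d=\sqrt{(s-s')^2+(t_1-t_2)^2}.
\end{equation}
For $0<w\le2Ut$ define
$$n_w(s)=\#\big(Z\cap(s-w,s+w)\big),\qquad e_w(s)=n_w(s)-|\chi(s+w,0)-\chi(s-w,0)|.$$
Then $e_w\ge0$ almost everywhere. We call a jump \emph{crowded} if another jump lies within distance
$2Ut$ of it, and \emph{isolated} otherwise.

\begin{lemma}\label{crowd}
We have $\M\int_\T e_w\,ds\le4w\eta$ and $\M\,\#\{\text{crowded jumps}\}\le8\eta$.
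\end{lemma}

\begin{pf}
Since $\int n_w\,ds=2w\,\#Z$, the first claim follows from \eqref{count} and \eqref{flat}. Now take
$w=2Ut$. For a crowded jump, the window $(s-w,s+w)$ contains both the jump and its neighbor for a set
of $s$ of measure at least $w$. Moreover $e_w\ge n_w/2$ wherever $n_w\ge2$. Thus
$$w\,\#\{\text{crowded jumps}\}\le\int_{\{n_w\ge2\}}n_w\,ds\le2\int_\T e_w\,ds,$$
and the second claim follows from the first.
\end{pf}

\subsection{Following the Cuts across Scales}

\begin{definition}
The \emph{truncated slope} at scale $t$ is
$$K(t):=\M\sum_{q\in Z}\int_{-U}^U\Big(\chi(q+tu,t)-\frac12\Big)\,du.$$
\end{definition}

It inspects each cut along rays that leave its jumps with slope at most $U$. The same rays are used
at every scale.

\begin{lemma}\label{IK}
$|I(t)-K(t)|\le\dfrac1{2U}+5U\eta$.
\end{lemma}

\begin{pf}
The substitution $s=q+tu$ gives $K(t)=t^{-1}\M\int_\T n_{Ut}(s)(\chi(s,t)-\frac12)\,ds$. For
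$a,a',a''\in\{0,1\}$, checking the cases $a'=a''$ and $a'\ne a''$ shows that
$$\Big|a-\frac{a'+a''}2-|a'-a''|\Big(a-\frac12\Big)\Big|=\frac{|a-a'|+|a-a''|-|a'-a''|}2.$$
Insert $a=\chi(s,t)$, $a'=\chi(s-Ut,0)$, $a''=\chi(s+Ut,0)$ and apply $t^{-1}\M\int_\T\cdot\,ds$. The
term $a-(a'+a'')/2$ produces $I(t)$. Since $|a'-a''|=n_{Ut}-e_{Ut}$, the next term produces $K(t)$ up
to an error of at most $2U\eta$, by Lemma \ref{crowd}. By \eqref{flat} the right-hand side produces
at most
$$(1+\eta)\sqrt{1+U^2}-(1-\eta)U\le\frac1{2U}+3U\eta.$$
\end{pf}

\begin{lemma}\label{KK}
$|K(t)-K(2t)|\le41U^2\sqrt\eta$.
\end{lemma}

\begin{pf}
We have $|K(t)-K(2t)|\le\M\sum_{q\in Z}\int_{-U}^U\Delta(q,u)\,du$, where
$$\Delta(q,u)=|\chi(q+tu,t)-\chi(q+2tu,2t)|.$$
By Lemma \ref{crowd} the crowded jumps contribute at most $16U\eta$.

To treat the isolated jumps, write $\chi_j=\chi(s+jtu,jt)$ for $j=0,1,2$, and measure the failure of
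monotonicity along this triple by
$$D(s,u)=\tfrac12\big(|\chi_0-\chi_1|+|\chi_1-\chi_2|-|\chi_0-\chi_2|\big)\ge0.$$
If $\chi_0=\chi_2$, then $D=|\chi_1-\chi_2|$. For $|u|\le2U$, \eqref{flat} gives
\begin{equation}\label{defect}
\M\int_\T D(s,u)\,ds\le2\eta t\sqrt{1+u^2}\le6U\eta t.
\end{equation}

Let $q$ be isolated and put $w=t\sqrt\eta\le t$. For almost every $a\in(0,w)$ the values
$\chi(q+a,0)$ and $\chi(q-a,0)$ differ, so one of them equals $\chi(q+2tu,2t)$. The segment from
$(q\pm a,0)$ to $(q+2tu,2t)$ has slope $u\mp a/(2t)$ and midpoint $(q+tu\pm a/2,t)$. We apply the
triangle inequality through this midpoint for the favorable sign, add the nonnegative terms for the
other sign, and average over $a$. This yields
$$\Delta(q,u)\le\frac1w\int_{-w}^w\Big[\,\big|\chi(q+tu,t)-\chi(q+tu+\tfrac a2,t)\big|
+D\big(q+a,u-\tfrac a{2t}\big)\Big]\,da.$$
Now integrate over $|u|\le U$, sum over the isolated jumps and apply $\M$. The arcs $(q-Ut,q+Ut)$ are
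disjoint, so by \eqref{flat} the first term contributes at most
$$\frac1w\int_{-w}^w\frac1t\,\M\int_\T|\chi(s,t)-\chi(s+\tfrac a2,t)|\,ds\,da
\le\frac1w\int_{-w}^w\frac{|a|}t\,da=\sqrt\eta.$$
The arcs $(q-w,q+w)$ are disjoint as well, so by \eqref{defect} the second term contributes at most
$$\frac1w\int_{-2U}^{2U}\M\int_\T D(s,u)\,ds\,du\le24U^2\sqrt\eta.$$
Adding the three contributions proves the claim.
\end{pf}

\begin{theorem}\label{cyl}
Let $1\le p\le2$, let $A$ fulfill \eqref{bcc} and let $y\in\R^m$. For all $U\ge1$, $t>0$ and integers
$n\ge1$,
$$|I(t)-I(2^nt)|\le\frac1U+51U^2\Big(n\sqrt\delta+\frac{U2^nt}\rho\Big).$$
\end{theorem}

\begin{pf}
Put $H=2^nt$. If $\eta(H)>1$, the claim follows from $|I|\le2$. Otherwise apply Lemma \ref{IK} at $t$
and at $H$, and Lemma \ref{KK} at $t,2t,\dots,H/2$. Both $\eta(H)$ and
$\sum_{j<n}\sqrt{\eta(2^jt)}$ are at most $n\sqrt\delta+UH/\rho$.
\end{pf}

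\section{Convergence Analysis for Algorithm 1}

We assume \eqref{bcc} and one of the models (D), (I). For $x\ne x^*$ let $v_x=(x-x^*)/|x-x^*|$. We
use repeatedly that
\begin{equation}\label{dir}
|v_z-v_x|\le2|z-x|/|x-x^*|.
\end{equation}

\subsection{Preliminary Results}

We first record that $f$ grows on large scales.

\begin{lemma}\label{coarse}
For all $x\ne x^*$ and $H>0$,
\begin{align}
f(x)-f(x^*)&\ge\gamma|x-x^*|-2\nu,\label{sharp}\\
f(x+Hv_x)-f(x)&\ge\gamma H-\delta(|x-x^*|+H)-2\nu.\label{macro}
\end{align}
\end{lemma}

\begin{pf}
In model (D) both claims follow from $|z-x^*|-\nu\le f(z)\le(1+\delta)|z-x^*|+\nu$. In model (I) put
$a=A(x)-A(x^*)$ and $a'=A(x+Hv_x)-A(x)$. Then $f(x)-f(x^*)\ge\|a_{T^c}\|_1-\|a_T\|_1-2\nu$, and
\eqref{nsp} gives \eqref{sharp}. The numbers $|a_i|+|a_i'|-|a_i+a_i'|$ are nonnegative, and by
\eqref{bcc} their sum is at most $\delta(|x-x^*|+H)$. Therefore
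\begin{align*}
f(x+Hv_x)-f(x)&\ge\|(a+a')_{T^c}\|_1-\|a_{T^c}\|_1-2\nu-\|a'_T\|_1\\
&\ge\|a'_{T^c}\|_1-\|a'_T\|_1-\delta(|x-x^*|+H)-2\nu,
\end{align*}
and \eqref{nsp} gives \eqref{macro}.
\end{pf}

Next we carry this growth down to the scale $\tau$. Put $\varrho=\gamma r/16$ and
$\bar f(x)=\E f(x+\varrho g/\sqrt k)$.

\begin{proposition}\label{mono}
There are constants $0<h_0\le\gamma r/8$ and $0<c_0\le\gamma/8$, depending only on $\gamma$, with the
following property. If $\tau\le h_0$ and $p\nu\le c_0$, then
$$\bar f(x+\tau v_x)-\bar f(x)\ge\gamma\tau/2\qquad\text{whenever }\theta/2\le|x-x^*|\le2.$$
\end{proposition}

\begin{pf}
By \eqref{par} and $\tau\le h_0$ we have $k\ge4$, $\sqrt{p\delta}\log_2(1/\tau)\le2c_0$ and
$p\delta\le c_0^2$. Write $v=v_x$ and $\xi=\varrho g/\sqrt k$, so that $\E|\xi|\le\varrho$.

\emph{The case $1\le p\le2$.} Let $\bar I(t)=(\bar f(x+tv)-\bar f(x))/t$, and choose $n\ge1$ with
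$H=2^n\tau\in(h_0,2h_0]$. Apply \eqref{macro} at $x+\xi$, replace $v_{x+\xi}$ by $v$ using \eqref{dir},
and take expectations. This gives
$$\bar I(H)\ge\gamma-\frac{8\varrho}\theta-\frac{3\delta+2\nu}{h_0}\ge\frac{7\gamma}8-\frac{5c_0}{h_0}.$$
Decompose $\xi=\xi_vv+\rho v_1$ with $\rho>0$ and a unit vector $v_1\perp v$. Let $v_2$ be uniformly
distributed among the unit vectors orthogonal to $v$ and $v_1$. For every angle $\phi$ the vector
$\xi_vv+\rho(v_1\cos\phi+v_2\sin\phi)$ has the law of $\xi$. Hence $\bar I(t)=\E I(t)$ for the random
cylinder with $o=x+\xi_vv$. Since $k\rho^2/\varrho^2$ is chi-squared with $k-1$ degrees of freedom,
$\E\rho^{-1}\le\varrho^{-1}\sqrt{k/(k-3)}\le2/\varrho$. Theorem \ref{cyl} with $U=8/\gamma$ now gives
$$\bar I(\tau)\ge\frac{3\gamma}4-\frac{204U^3h_0}\varrho-\Big(102U^2+\frac5{h_0}\Big)c_0.$$
This is at least $\gamma/2$ if first $h_0$ and then $c_0$ is chosen small enough.

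\emph{The case $p>2$.} Here $\gamma=1$, and a pointwise argument suffices. We apply the Mazur map
$\Psi(a)=|a|^{p/2}\sgn a$ coordinatewise. For real $a,d$ we have
\begin{equation}\label{mazur}
\Big|\Psi\Big(\frac{a+d}2\Big)\Big|\le\Big|\frac{\Psi(a)+\Psi(d)}2\Big|,\qquad
|a|^{p/2-1}|d-a|\le2|\Psi(d)-\Psi(a)|.
\end{equation}
The first inequality follows from convexity of $t^{p/2}$ if $ad\ge0$, and from its superadditivity
otherwise. For the second, scale to $a=1$ and distinguish $d\ge0$ from $d<0$. By the first inequality
and the parallelogram law, vectors with $\|a\|_p,\|d\|_p\le1+\epsilon$ and
$\|(a+d)/2\|_p\ge1-\epsilon$, where $p\epsilon\le1$, satisfy
\begin{equation}\label{uc}
|\Psi(a)-\Psi(d)|^2\le4\big((1+\epsilon)^p-(1-\epsilon)^p\big)\le Cp\epsilon.
\end{equation}

Let $z$ be a point with $\ell=|z-x^*|\in[\theta/4,3]$. Put $a=(A(z)-y)/\ell$ and
$d_t=(A(z+tv_z)-A(z))/t$. We have $\|2d_{2t}-d_t\|_p\le1+\delta$, and therefore
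$\|d_t+d_{2t}\|_p\ge3\|d_{2t}\|_p-(1+\delta)\ge2-\delta$. So \eqref{uc} applies to $d_t,d_{2t}$ with
$\epsilon=\delta$.

Choose $H=2^n\tau\in(1/2,1]$. Then $\|\ell a+Hd_H\|_p\ge\ell+H-\nu$, while $\|a\|_p$ and $\|d_H\|_p$
differ from $1$ by at most $C(\delta+\nu)$. A norming functional of $\ell a+Hd_H$ is thus at least
$1-C(\delta+\nu)$ on both $a$ and $d_H$. So \eqref{uc} applies to $a,d_H$ with
$\epsilon=C(\delta+\nu)$. Altogether
$$|\Psi(a)-\Psi(d_\tau)|\le Cn\sqrt{p\delta}+C\sqrt{p(\delta+\nu)}\le C\sqrt{c_0}.$$
Convexity of the norm, the second inequality in \eqref{mazur} and the Cauchy--Schwarz inequality give
$$\frac{f(z+\tau v_z)-f(z)}\tau\ge\frac{\sum_i|a_i|^{p-1}\sgn(a_i)(d_\tau)_i}{\|a\|_p^{p-1}}
\ge\|a\|_p\Big(1-\frac{2|\Psi(a)-\Psi(d_\tau)|}{\|a\|_p^{p/2}}\Big)\ge\frac34$$
for small $c_0$, because $\|a\|_p\ge1-Cc_0/p$. It follows that
$$f(x+\xi+\tau v)-f(x+\xi)\ge\tau\big(\tfrac34-11|\xi|/\theta\big).$$
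For $|\xi|\le\theta/4$ this uses \eqref{dir}, and for larger $\xi$ it follows from the Lipschitz bound.
Taking expectations completes the proof.
\end{pf}

We shall use Gaussian concentration in the form $\E e^{h(g)-\E h(g)}\le e^{\ell^2/2}$ for every
$\ell$-Lipschitz function $h$ \cite[Theorem 5.5]{BLM}.

\begin{lemma}\label{grad}
If $\tau\le h_0$, $p\nu\le c_0$ and $\theta\le|x-x^*|\le1$, then
$\langle\nabla\mathcal G(x),v_x\rangle\ge\gamma/4$.
\end{lemma}

\begin{pf}
Write $v=v_x$, and split $\sigma^2=\sigma_1^2+\sigma_2^2$ with $\sigma_2=\varrho/\sqrt k=\gamma\sigma/16$.
The function $F(z)=-\lambda^{-1}\log\E e^{-\lambda f(z+\sigma_2g)}$ is $2$-Lipschitz, and
$\mathcal G(z)=-\lambda^{-1}\log\E e^{-\lambda F(z+\sigma_1g)}$. By Jensen's inequality and Gaussian
concentration,
$$0\le\bar f-F\le2\lambda\sigma_2^2=\gamma\tau/16.$$
Consequently, for all $\xi\in\R^k$,
$$Y(\xi):=F(x+\xi+\tau v)-F(x+\xi)\ge\tau\Big(\frac\gamma2-\frac\gamma{16}-\frac{5|\xi|}\theta\Big).$$
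For $|\xi|\le\theta/2$ this follows from Proposition \ref{mono} and \eqref{dir}, and otherwise from
the Lipschitz bound.

Let $\E'$ denote expectation under the density proportional to
$\exp(-\lambda F(x+\xi+\tau v)-|\xi|^2/2\sigma_1^2)$. Integration by parts gives
$\E'|\xi|^2\le\sigma_1^2(k+2\lambda\E'|\xi|)\le r^2+\omega^{-1}\E'|\xi|$. Hence
$\E'|\xi|\le r+\omega^{-1}\le3r$. By Jensen's inequality,
$$\mathcal G(x+\tau v)-\mathcal G(x)=\frac1\lambda\log\E'e^{\lambda Y}\ge\E'Y
\ge\tau\Big(\frac\gamma2-\frac\gamma{16}-\frac\gamma8\Big).$$
On the other hand, \eqref{G} shows that $\omega|x|^2-\mathcal G(x)$ is a positive multiple of a
log-Laplace transform and therefore convex. Thus
$\mathcal G(x+\tau v)-\mathcal G(x)\le\tau\langle\nabla\mathcal G(x),v\rangle+\omega\tau^2$. Since
$\omega\tau=\gamma/16$, the claim follows.
\end{pf}

\begin{lemma}\label{sample}
If $C_0$ is large enough, then for every $x$ we have $|b(x)+\nabla\mathcal G(x)|\le\gamma/8$ with
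probability at least $1-1/(2L)$.
\end{lemma}

\begin{pf}
Let $W=e^{-\lambda f(x+\sigma g)}/\E e^{-\lambda f(x+\sigma g)}$. Then $\E W=1$ and
$\E[gW]/(\lambda\sigma)=-\nabla\mathcal G(x)$, and $b(x)$ is the quotient of the two corresponding
empirical means. Jensen's inequality and Gaussian concentration give
$\E W^4\le e^{32\lambda^2\sigma^2}$. Hence $\E W^2$ and $\E|gW|^2$ are at most
$2ke^{16\lambda^2\sigma^2}$. As $\lambda\sigma\ge1$, both empirical means have mean squared error at
most $2/C_0$. Since $|\nabla\mathcal G|\le2$, Chebyshev's inequality finishes the proof.
\end{pf}

\subsection{Convergence and Error Decay}

\begin{theorem}\label{upper}
Let $A$ fulfill the uniform BCC \eqref{bcc}, and let $y=A(x^*)+e$ follow model (D) or (I). Then
Algorithm 1 evaluates $f$ at most
$$CJB\,k\exp\big(Ck\,e^{-c/\sqrt{p\delta}}\big)$$
times, and with probability at least $1-J2^{-B}$ its output satisfies
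$$|x^J-x^*|\le\max\{2^{-J}R,\ Cp\,\nu\}.$$
For $k\ge2$ and $\delta\le c^2/(p\log^2k)$ the number of evaluations is $O(JBk)$. The constants are
absolute in model (D) and depend only on $\gamma$ in model (I).
\end{theorem}

\begin{pf}
In both branches a stage costs at most $CBk\,e^{Ck\tau^2}$ evaluations, and
$k\tau^2\le1+ke^{-2c_0/\sqrt{p\delta}}$. This proves the bound on the cost.

Suppose that $|x^j-x^*|\le R_j$ and $p\nu\le c_0R_j$. We claim that, with probability at least
$1-2^{-B}$, some candidate lies within $\theta R_j$ of $x^*$. This is clear for the net. In the other
branch we may assume $R_j=1$, because passing to $A(R_j\,\cdot)/R_j$ and $y/R_j$ preserves \eqref{bcc}
and \eqref{nsp} and divides $\nu$ by $R_j$. With probability at least $1/2$, all $L$ directions of a
run have the accuracy stated in Lemma \ref{sample}. In that case, as long as
$\theta\le|z^i-x^*|\le1$, Lemma \ref{grad} and $|b|\le3$ give
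$$|z^{i+1}-x^*|^2\le|z^i-x^*|^2-\frac{\kappa\gamma\theta}4+9\kappa^2
=|z^i-x^*|^2-\frac{\kappa\gamma\theta}8.$$
By the choice of $L$, one of $z^0,\dots,z^L$ lies within $\theta$ of $x^*$. The $B$ runs are
independent, so the claim follows.

If such a candidate exists, \eqref{sharp} gives
$$\gamma|x^{j+1}-x^*|-2\nu\le f(x^{j+1})-f(x^*)\le2\theta R_j.$$
Since $\theta=\gamma/8$ and $\nu\le\gamma R_j/8$, we get $|x^{j+1}-x^*|\le R_{j+1}$. By induction,
outside an event of probability $J2^{-B}$, either $|x^J-x^*|\le R_J$ or there is $j<J$ with
$|x^j-x^*|\le R_j<p\nu/c_0$. In the latter case $f(x^J)\le f(x^j)$ and \eqref{sharp} give
$\gamma|x^J-x^*|\le2R_j+2\nu\le Cp\nu$.
\end{pf}

\begin{remark}
\begin{enumerate}
\item[(i)] For arbitrary $y$ we may apply model (D) with $x^*$ a global minimizer of \eqref{lp}. Then
$f(x^J)\le Cp\min f+2^{1-J}R$.
\item[(ii)] In model (I) with $e$ supported on $T$ we have $\nu=0$. The error then decays linearly to
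zero, however large the corrupted entries are.
\end{enumerate}
\end{remark}

\section{Lower Bounds and the Critical Distortion}

We hide the solution in a random direction $v$, as is customary in oracle lower bounds
\cite{NY,SV}. The map will be linear and independent of $v$ near the hyperplane $v^\perp$, and it will
then turn towards the data. The task is to turn quickly with little distortion.

\subsection{A Path of Isometries into $L_p$}

Let $1\le p<\infty$ and let $g_0$ be a standard Gaussian variable independent of $g$. We use the norm
$\|Y\|=(\E|Y|^p/\E|g_0|^p)^{1/p}$. Fix a unit vector $v$ and write $x=x_\perp+x_vv$ with
$x_\perp\perp v$. Let $S:\R\to\R$ be the odd increasing map that transports the standard Cauchy law to
the standard Gaussian law. For $n\ge2$ and $j=0,\dots,n$ define
$$s_j=\sin^2\frac{\pi j}{2n},\qquad
u_j=S\big((1-s_j)S^{-1}(\langle g,v\rangle)+s_jS^{-1}(g_0)\big),\qquad
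V_jx=\langle g,x_\perp\rangle+x_vu_j.$$
A convex combination of independent standard Cauchy variables is again standard Cauchy. So each $u_j$
is standard Gaussian, and $(u_0,\dots,u_n)$ is independent of $\langle g,x_\perp\rangle$. Hence every
$V_j$ is a linear isometry. Neither $V_0x=\langle g,x\rangle$ nor $V_nv=g_0$ depends on $v$.

\begin{lemma}\label{drift}
For $0\le j\le n$ and $0<i<n$,
$$\big|\E[u_i\mid u_j]-u_j\big|\le\frac{C(1+|i-j|)^{10}}{n^2\,(1+|u_j|)}.$$
\end{lemma}

The proof is given in the Appendix. For an ordinary rotation of $\langle g,v\rangle$ into $g_0$, the
left-hand side would grow like $|u_j|$. Its decay is the source of the factor $1/p$ in the next lemma.

\begin{lemma}\label{par2}
Let $|z|=1$, and let $\Phi_j(Y)=\E[|V_jz|^{p-1}\sgn(V_jz)Y]/\E|g_0|^p$ be the norming functional of
$V_jz$. For $0\le j\le n$ and $0<i<n$,
$$1-\Phi_j(V_iz)\le\frac{C(1+|i-j|)^{10}}{pn^2}.$$
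\end{lemma}

\begin{pf}
The function $h(u)=\E|\langle g,z_\perp\rangle+z_vu|^p$ is even and convex, and
$\E h(u_j)=\E|g_0|^p$. By independence,
$$1-\Phi_j(V_iz)=\frac{\E[h'(u_j)(u_j-u_i)]}{p\,\E h(u_j)}.$$
In view of Lemma \ref{drift} it suffices to show that $\E[|h'(u_j)|/(1+|u_j|)]\le\E h(u_j)$. With
$\varphi$ the Gaussian density, integration by parts gives
$$\int_0^\infty\frac{h'\varphi}{1+u}\,du\le\int_0^\infty h\varphi\Big(\frac u{1+u}+\frac1{(1+u)^2}\Big)du
\le\int_0^\infty h\varphi\,du.$$
\end{pf}

\subsection{The Number of Evaluations}

\begin{theorem}\label{lower}
For all $1\le p\le\infty$, $k\ge1$ and $0<\delta\le1$,
$$Q_p(k,\delta)\ge\tfrac14\exp\big(ck\,\delta^4e^{-C/\sqrt{p\delta}}\big)-1,$$
where $e^{-C/\sqrt{p\delta}}$ is read as $1$ for $p=\infty$. The bound remains valid if an evaluation
at $x$ returns the germ of $A$ at $x$, and hence all derivatives that exist there.
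\end{theorem}

\begin{pf}
Let $p<\infty$ and $\epsilon=c\delta<1/4$, and put
$$n=\max\{2,\lceil(p\epsilon)^{-1/2}\rceil\},\qquad w=\epsilon^22^{-n}.$$
Define $j(t)=0$ for $|t|\le w$ and $j(t)=n$ for $|t|>\epsilon$. In between, let $j(t)$ be the least
$j\ge1$ with $|t|\le2^{j-n}\epsilon$. Set
$$\Gamma(t)=\int_0^tu_{j(t')}\,dt',\qquad\tilde A(x)=\langle g,x_\perp\rangle+\Gamma(x_v).$$

\emph{Step 1: distortion of $\tilde A$.} For $x\ne x'$ let $z=(x-x')/|x-x'|$. The quotient
$(\tilde A(x)-\tilde A(x'))/|x-x'|$ is the average of $V_{j(t)}z$ over the interval between $x_v$ and
$x_v'$. Its norm is therefore at most $1$, with equality if $x_v=x_v'$. Otherwise let
$t^*=\max\{|x_v|,|x_v'|\}$. For any $a>0$, the proportion of the interval on which $|t|\le a$ is at most
$2a/t^*$.

If $j(t^*)\le1$, only the indices $0$ and $1$ occur. By Lemma \ref{par2} and $1/(pn^2)\le\epsilon$, the
functional $\Phi_0$ is then at least $1-C\epsilon$ on the average. If $j=j(t^*)\ge2$, then
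$t^*>2^{j-1-n}\epsilon$. The index $0$ has proportion at most $\epsilon$, and an index $0<i<j$ has
proportion at most $2^{i-j+2}$. Hence $\Phi_j$ is at least
$$1-2\epsilon-C\epsilon\sum_{l\ge1}(1+l)^{10}2^{-l}\ge1-C\epsilon$$
on the average. In all cases $(1-C\epsilon)|x-x'|\le\|\tilde A(x)-\tilde A(x')\|\le|x-x'|$.

\emph{Step 2: adjusting the data and the far field.} The function $E(t)=\Gamma(t)-tg_0$ satisfies
$\|E'\|\le2$, and $E'=0$ for $|t|>\epsilon$. Thus $\|E\|\le2\epsilon$. With $\vartheta$ from
\eqref{cutoff}, define for $a\ge1$
$$A^a(x)=\langle g,x_\perp\rangle+x_vg_0+a\,(\vartheta E)(x_v/a),\qquad
A_v(x)=A^{\max\{1,|x|\}}(x).$$
For fixed $a$, the map $A^a$ differs from $a\tilde A(\cdot/a)$ by a $4\epsilon$-Lipschitz map. For fixed
$x$, it is $6\epsilon$-Lipschitz in $a$, because
$\|(\vartheta E)(t)-t(\vartheta E)'(t)\|\le6\epsilon$. So $A_v$ preserves distances up to factors
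$1\pm C\epsilon$. Moreover
\begin{equation}\label{hide}
A_v(v)=g_0,\qquad A_v(x)=\langle g,x\rangle\quad\text{if }|x_v|<w\max\{1,|x|\}.
\end{equation}

\emph{Step 3: finitely many coordinates.} Let $v$ range over $\{\pm k^{-1/2}\}^k$. All the maps $A_v$
take values in one finite-dimensional subspace of $L_p$. By approximation with simple functions, this
subspace embeds linearly into some $\ell_p^m$ with distortion at most $1+\epsilon$. After this embedding
and a common rescaling, all $A_v$ fulfill \eqref{bcc} if $c$ is small. Let $y$ be the image of $g_0$.

\emph{Step 4: counting.} Run an algorithm with $Q$ evaluations on the linear map
$x\mapsto\langle g,x\rangle$ and the data $y$, and choose $v$ uniformly and independently. By Hoeffding's
inequality, the probability that one of the $Q$ query points or the output violates the inequality in
\eqref{hide} is at most $2(Q+1)e^{-kw^2/2}$. If none does, the run on $A_v$ is identical and fails, since
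$|x-v|\le1/2$ forces $x_v\ge1/2>w\max\{1,|x|\}$. Success with probability $1/2$ thus requires
$Q+1\ge\frac14e^{kw^2/2}$. Finally, $w\ge c\delta^2e^{-C/\sqrt{p\delta}}$.

For $p=\infty$, carry out Steps 1 and 2 with the exponent $1/\delta$. In Step 3, use that every
finite-dimensional normed space embeds into some $\ell_\infty^m$ with distortion at most $1+\epsilon$.
\end{pf}

Theorem \ref{upper} with $J=B=R=1$, $x^0=0$ and $\nu=0$, together with Theorem \ref{lower}, proves
\eqref{main}.

\begin{corollary}
There are absolute constants $c_1,C_1>0$ such that, for all large $k$, all $1\le p\le k^{1/5}$ and all
$0<\delta\le1$,
$$Q_p(k,\delta)\le C_1k\quad\text{if }\delta\le\frac{c_1}{p\log^2k},\qquad
Q_p(k,\delta)\ge e^{k^{1/10}}\quad\text{if }\delta\ge\frac{C_1}{p\log^2k}.$$
Moreover $Q_\infty(k,\delta)\ge e^{k^{1/10}}$ as soon as $\delta\ge k^{-1/5}$.
\end{corollary}

\begin{pf}
The first and last claims are immediate from Theorems \ref{upper} and \ref{lower}. As $Q_p$ is
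nondecreasing in $\delta$, it suffices to prove the second for $\delta=C_1/(p\log^2k)$. The exponent in
Theorem \ref{lower} is then at least $c\,k^{1/5-C/\sqrt{C_1}}\log^{-8}k$, which exceeds $2k^{1/10}$ for
large $C_1$ and $k$.
\end{pf}

\begin{remark}
\begin{enumerate}
\item[(i)] For consistent data, the first least squares step of the nonlinear IRLS algorithm of
\cite{Sigl} returns $x^*$ when it is solved globally. Theorem \ref{lower} therefore applies to every
implementation of that step by values and derivatives of $A$.
\item[(ii)] The BCC is needed at every point, and not only at $x^*$. Let $\psi(x)$ be continuous, lie
between $0$ and $x_v$, vanish for $|x_v|\le w\max\{1,|x|\}$, and equal $x_v$ for
$|x_v|\ge2w\max\{1,|x|\}$. For small $w$, the scalar map $(1+|x|^2-2\psi(x))^{1/2}$ equals
$(1+O(w))|x-v|$, so it fulfills \eqref{bcc0} at $x^*=v$. With $y=0$ and $w=c\delta$, Step 4 shows that
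$\frac14e^{ck\delta^2}-1$ evaluations are necessary.
\item[(iii)] We have determined the order of the critical distortion, but not its leading constant.
The upper bound is independent of $m$, whereas the maps in Theorem \ref{lower} use a very large $m$,
which we have not tried to reduce.
\end{enumerate}
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{drift}}

Put $\Lambda(x)=\sqrt{\log(e+|x|)}$. Then $\Lambda(x)^2\le1+|x|$, and $\Lambda(ax)\le a\Lambda(x)$ for
$a\ge1$. For $x\ge0$ the Gaussian tail at $S(x)$ equals the Cauchy tail at $x$, so Mills' ratio gives
$\varphi(S(x))\asymp(1+S(x))/(1+x)$. Together with $\varphi(S)S'=1/(\pi(1+x^2))$ and
$S''=S'(SS'-2x/(1+x^2))$, this yields
\begin{equation}\label{S}
1+|S|\asymp\Lambda,\qquad 0<S'\le\frac C{(1+|x|)\Lambda},\qquad|S''|\le\frac C{(1+x^2)\Lambda}.
\end{equation}
Let $X,X'$ be independent standard Cauchy variables, and put $X_s=(1-s)X+sX'$. Write $s=s_j$, $s'=s_i$
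and $a=(1+|i-j|)^2$. By symmetry it is enough to condition on $X_s=x\ge0$ and to prove
\begin{equation}\label{goal}
|\E S(X_{s'})-S(x)|\le\frac{Ca^5}{n^2\Lambda(x)}.
\end{equation}
All expectations below are conditional on $X_s=x$.

\emph{The case $0<j<n$.} By concavity of the sine, $s'/s$ and $(1-s')/(1-s)$ lie in $[1/a,a]$. The
identity $\sin^2\phi'-\sin^2\phi=\sin(\phi'-\phi)\sin(\phi'+\phi)$ then gives
$$d:=\frac{(s'-s)^2}{s(1-s)}\le\frac{\pi^2a^2}{n^2}.$$
The variable $Y=sX'$ has conditional density
\begin{equation}\label{bridge}
q\mapsto\frac{s(1-s)(1+x^2)}{\pi\,(s^2+q^2)\,((1-s)^2+(x-q)^2)}.
\end{equation}
Hence $\E[s^2+Y^2]=s(1+x^2)$ and $\E[(1-s)^2+(x-Y)^2]=(1-s)(1+x^2)$. It follows, using symmetry if
$x=0$, that $Y$ has mean $sx$ and variance $s(1-s)(1+x^2)$. Since
$X_{s'}-x=(s'-s)(Y-sx)/(s(1-s))$, we obtain
$$\E[X_{s'}-x]=0,\qquad\E(X_{s'}-x)^2=d\,(1+x^2).$$
It thus suffices to bound the expectation of
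$$\mathcal R=|S(X_{s'})-S(x)-S'(x)(X_{s'}-x)|.$$
For $x\le1$ the bound $|S''|\le C$ gives $\E\mathcal R\le Cd$. Let $x>1$ and
$\Omega=\{X_{s'}<x/(2a)\}$. Outside $\Omega$, Taylor's formula and \eqref{S} give
$$\mathcal R\le\frac{Ca^3(X_{s'}-x)^2}{(1+x^2)\Lambda(x)},$$
which contributes at most $Ca^3d/\Lambda(x)$.

On $\Omega$ we have $|X_{s'}-x|\ge x/2$, so \eqref{S} gives
$\mathcal R\le C\Lambda(x)(X_{s'}-x)^2/x^2$. Now $X_{s'}$ is a combination of $Y$ and $x-Y$ with
coefficients in $[1/a,a]$. On $\Omega$, therefore, the smaller of these two numbers is below
$-x/(2a^2)$, and the larger is at least $|Y-sx|$. From \eqref{bridge} we get
$$\E\big[(X_{s'}-x)^2\mathbf 1_\Omega\big]\le d\,(1+x^2)\,\frac2\pi\int_{x/(2a^2)}^\infty\frac{dq}{q^2}
\le Ca^2d\,x.$$
So $\Omega$ contributes at most $Ca^2d\Lambda(x)/x\le Ca^2d/\Lambda(x)$. This proves \eqref{goal}.

\emph{The case $j\in\{0,n\}$.} By symmetry let $j=0$. Then $s'\le3a/n^2$ and
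$1-s'\ge((n-i)/n)^2\ge1/a$. We have $X_{s'}=z+s'X'$ with $z=(1-s')x\ge x/a$. By \eqref{S},
$$|S(x)-S(z)|\le Cs'a^2/\Lambda(x).$$
The density of $s'X'$ is even and at most $s'/(\pi q^2)$. Therefore
$$|\E S(z+s'X')-S(z)|\le s'\int_0^\infty\frac{|S(z+q)+S(z-q)-2S(z)|}{q^2}\,dq.$$
By \eqref{S} the numerator is at most $Cq^2/(1+z)^2$ for $q\le(1+z)/2$, and at most $C\Lambda(q)$ for
larger $q$. The integral is thus bounded by $C\Lambda(z)/(1+z)\le Ca/\Lambda(x)$. Adding the two
estimates proves \eqref{goal}.\hfill$\blacksquare$

\end{document}
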